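# Sharp Average-Case Bounds for Learning Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many random examples are needed to learn a univariate polynomial in the limit. Let $f(x)$ be the probability of drawing an argument that is at least $x$. For integer-valued polynomials of size $n$, Stephan and Zeugmann placed the optimal expected number of examples between $1/f(n)$ and $1/f(5n^2)$.

We determine this number for every distribution in their model, up to a constant factor and an arbitrarily small proportional change of $n$. It is always $O(\log n/f(n+n^{0.53}))$, and it is $O(\log n/f(n))$ for almost all $n$. For distributions with regular tails we obtain its exact order. For example, the order is $n^\sigma\log n$ for $f(x)=(x+1)^{-\sigma}$ and $2^n$ for $f(x)=2^{-x}$. All these upper bounds are attained by one learner, which knows neither $f$ nor $n$ and has polynomial update time.

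We also close the gap left by the same authors for learning polynomials over finite fields from remainders, for every distribution whose degree tail drops by a bounded factor per step.

## 1 Introduction

Interpolation recovers a polynomial of degree $n$ from $n+1$ of its values. If the coefficients are small integers, then one value at a large argument suffices. A learner that receives random arguments may wait a long time for either event. The question is how much it can learn from a few arguments of moderate size.

Stephan and Zeugmann [14] introduced an average-case version of Gold's [8] *learning in the limit* for this problem. The *size* of a polynomial bounds both its degree and its coefficients in the binomial basis. Arguments are drawn independently from a non-increasing distribution with tail $f$. Their main theorem [14, Theorem 3] states that an optimal learner needs between
$$\frac1{f(n)}\qquad\text{and}\qquad\frac1{f(5n^2)}$$
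examples on average for targets of size $n$. Their learner uses only the largest argument seen. The gap is quadratic for power laws, and it runs from $2^n$ to $2^{5n^2}$ for the geometric distribution. We know of no later improvement.

We show that the relevant quantity is the average $\bar f(n)$ of the values $f(n),f(2n),f(4n),\dots$ up to $f(n^2)$. For every distribution, the complexity lies between constant multiples of $1/\bar f((1-\varepsilon)n)$ and $1/\bar f(n+n^{0.53})$ (Theorem 3). This improves both earlier bounds. We find the exact order whenever the local decay exponent of $f$ is eventually monotone (Theorem 10). Without any regularity assumption, $1/f(n)$ is correct up to a factor $O(\log n)$ for almost all sizes (Theorem 12).

Three arguments are combined in the upper bound.

1. Jensen's inequality recovers the highest unknown coefficient from arguments beyond $2n$, and the lowest one from arguments slightly above its index. This is a standard way to count zeros of polynomials with bounded coefficients in the monomial basis (cf. Borwein, Erdélyi and Kós [2] and Erdélyi [6]).
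2. The first coefficients are recovered from congruences modulo primes just above $n$. Such congruences, together with primes in short intervals, were used for degree bounds by von zur Gathen and Roche [7] and by Cohen, Shpilka and Tal [4]. See Sun and Wang [15] for recent work on that problem.
3. With $O(\log n)$ arguments, many positions receive no congruence at all. We compensate by showing that a polynomial with small coefficients cannot have a very sparse sequence of values, unless the non-zero values lie near the two ends. The proof uses a discrete form of the classical removal of terms by Euler operators.

We write $\mathbb N=\{0,1,2,\dots\}$. Intervals are sets of integers unless they bound real variables, and $\log$ is the binary logarithm. The letters $c,C$, with or without indices, denote positive absolute constants. Two groups of known facts will be used.

**PROPOSITION 1** (cf. [5]). *Let $X$ be a sum of at most countably many independent $[0,1]$-valued random variables, with finite mean $\mu$. Then $\Pr(X\le\mu/2)\le e^{-\mu/8}$. If the summands are $\{0,1\}$-valued, then also $\Pr(X\ge k)\le\mu^k$ for every integer $k\ge1$.*

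**PROPOSITION 2.**

(1) (Baker, Harman and Pintz [1, p. 562].) *For large $x$, the interval $(x,x+x^{0.525}]$ contains at least $cx^{0.525}/\log x$ primes.*

(2) (Cf. [11, Corollary 3.14].) *For $d\ge1$ and $H\ge2$, any $H$ consecutive positive integers include at most $C\frac d{\varphi(d)}\frac H{\log^2H}$ primes $r$ such that $r+d$ is prime. Here $\varphi$ is Euler's function, which satisfies $\sum_{d\le L}d/\varphi(d)=O(L)$.*

Section 2 treats integer-valued polynomials, and Section 3 treats remainder sequences over finite fields. Section 4 says what remains open.

## 2 Learning Integer-Valued Polynomials

We use the model of [14]. An integer-valued polynomial has a unique expansion $g(x)=\sum_ia_i\binom xi$ with $a_i\in\mathbb Z$. Its size is the maximum of $1$, $\deg(g)$ and all $|a_i|$. Let $\mathcal P_n$ be the set of these polynomials of size at most $n$. The values $g(0),\dots,g(y)$ and the coefficients $a_0,\dots,a_y$ determine each other, since
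$$(-1)^ia_i=\sum_{z\le i}(-1)^zg(z)\binom iz. \tag{1}$$

Arguments are drawn independently with probabilities $p(0)\ge p(1)\ge\dots>0$, and $f(x)=\sum_{y\ge x}p(y)$. The class of these distributions is $\mathcal D$. The learner receives the pairs $(x,g(x))$ and outputs a hypothesis after each of them. Let $T\ge1$ be the first time from which all hypotheses equal $g$. The optimal *example complexity* is
$$C_f(n)=\inf_{\text{learners}}\ \max_{g\in\mathcal P_n}E[T].$$
The maximum is needed because a learner can guess any single target at once. The learners in the infimum may depend on $f$ and $n$.

Below we construct one learner $\mathcal A$ that depends on neither. We write $U_f(n)$ for its value of $\max_{g\in\mathcal P_n}E[T]$, so that $C_f(n)\le U_f(n)$.

For integers $N\ge1$ define
$$\bar f(N)=\frac1{1+\lfloor\log N\rfloor}\sum_{j=0}^{\lfloor\log N\rfloor}f(2^jN).$$
This function is non-increasing, and $\max\{f(N^2),f(N)/\log(2N)\}\le\bar f(N)\le f(N)$. Exchanging the order of summation gives
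$$(1+\lfloor\log N\rfloor)\bar f(N)=\sum_{x\ge N}p(x)\,\omega_N(x),\qquad \omega_N(x)=1+\big\lfloor\min\{\log N,\log(x/N)\}\big\rfloor. \tag{2}$$

**THEOREM 3.** *There is a learner $\mathcal A$, with update time polynomial in the size of the target and the length of the data, such that the following holds for all $f\in\mathcal D$ and $n\ge1$.*

(1) *For $0<\varepsilon\le1/2$,*
$$C_f(n)\ \ge\ c\cdot\max\Big\{\frac1{f(n)},\ \frac1{\log(2/\varepsilon)\,\bar f(\lceil(1-\varepsilon)n\rceil)}\Big\}.$$

(2) *With $N=n+\lceil n^{0.53}\rceil$,*
$$U_f(n)\ \le\ \frac C{\bar f(N)}\ \le\ C\cdot\min\Big\{\frac{\log(2N)}{f(N)},\ \frac1{f(N^2)}\Big\}.$$

The proof needs some preparation. The lower bound comes from counting the possible values of one example.

**LEMMA 4.** *Let $1\le m\le n$ and $k=n-m+1$. Then*
$$C_f(n)\ \ge\ \frac{c\log(2n)}{\sum_{x\ge m}p(x)\min\{\log(2n),\ \log(2\max\{x,n\}/k)\}}.$$

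*Proof.* Choose $g=\sum_{i=m}^na_i\binom xi$ uniformly among the $(2n+1)^k$ polynomials with $|a_i|\le n$. Let $V(x)$ be the number of possible values of $g(x)$. For $x<m$ we have $V(x)=1$. For $x\ge m$, put $d=k-1$ and use
$$\binom x{m+j}=\frac{\binom xm}{\binom nd}\cdot\frac{\binom{x-m}j\binom n{d-j}}{\binom dj}\qquad(0\le j\le d).$$
Every prime power dividing $\binom dj$ is at most $d$. Hence $\binom dj$ divides $\Lambda=\operatorname{lcm}(1,\dots,k)$, and $\Lambda=2^{O(k)}$ by Chebyshev's estimate. By Vandermonde's identity, $\Lambda\binom nd g(x)/\binom xm$ is therefore an integer of absolute value at most $n\Lambda\binom{x+d}d$. Since $k\log(2n/k)\ge\max\{k,\log(2n)\}$, it follows that
$$\log V(x)\le Ck\log(2\max\{x,n\}/k).$$

Put $v(x)=\min\{1,\ \log V(x)/(k\log(2n+1))\}$, $\rho=\sum_xp(x)v(x)$ and $t=\lfloor1/(4\rho)\rfloor$. By Markov's inequality, the first $t$ arguments satisfy $\sum_iv(x_i)\le1/2$ with probability at least $1/2$. For such arguments there are at most $(2n+1)^{k/2}$ possible value sequences. So the $t$-th hypothesis is correct for at most a fraction $3^{-1/2}$ of the targets.

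Thus $\Pr(T>t)\ge1/5$, which is trivial if $t=0$. Some target therefore has $E[T]\ge(t+1)/5\ge1/(20\rho)$. ∎

For a finite set $S\subseteq\mathbb N$, and with $n$ understood, put
$$\alpha(S)=\prod_{x\in S,\ x>2n}\frac{2n}x,\qquad\beta_m(S)=\prod_{x\in S\cap[m,2m]}\frac{x-m}{m+1}.$$
Note that $\beta_m(S)\le n^{-3}$ if $m\in S$, and also if $S$ has at least $3\log n$ elements in $[m,3m/2]$.

**LEMMA 5.** *Let $h=\sum_{i=m}^dc_i\binom xi$, where $m\le d\le n$ and the $c_i$ are real with $|c_i|\le2n$. If $h$ vanishes on $S$, then $|c_m|\le4n^2\beta_m(S)$ and $|c_d|\le4n^2\alpha(S)$.*

*Proof.* Suppose $\phi$ is holomorphic on the closed unit disk, is bounded there by $B$, and vanishes at distinct interior points $z_j$. Jensen's inequality says that $|\phi(0)|\le B\prod_j|z_j|$.

First substitute $x=m+(m+1)z$ in
$$\frac{h(x)}{\binom xm}=\sum_jc_{m+j}\prod_{l=0}^{j-1}\frac{x-m-l}{m+1+l}.$$
For $|z|\le1$, every fraction on the right has modulus at most $1$. So the function is bounded by $2n(n+1)\le4n^2$, and its value at $z=0$ is $c_m$. This gives the first bound.

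Next substitute $x=2n/z$ in
$$\frac{h(x)}{\binom xd}=\sum_jc_{d-j}\prod_{l=1}^{j}\frac{d-l+1}{x-d+l}.$$
For $|x|\ge2n$, every fraction on the right again has modulus at most $1$. The function extends to $z=0$ with value $c_d$. This gives the second bound. ∎

For $n\ge3$ put $s=\lceil\log n\rceil$ and $L=16s$. A *prefix of order $Z\le n$* is an integer vector $(a_0,\dots,a_Z)$ with $|a_i|\le n^2$. Its polynomial is $h=\sum_{i\le Z}a_i\binom xi$, and its *support* is $\{y\in[0,Z]:h(y)\ne0\}$.

**LEMMA 6.** *If the support $J$ of a prefix of order $Z$ has at most $s$ elements, then $J\cap[L,Z-L]=\emptyset$, and $|h(y)|\le n^2(4n)^s$ for all $y\in J$.*

*Proof.* For functions $F$ on $[0,Z]$ define $(DF)(0)=0$ and $(DF)(i)=i(F(i)-F(i-1))$ for $i\ge1$. The function $i\mapsto\binom iz$ is an eigenfunction of $D$ with eigenvalue $z$. For $z\in[0,Z]$, the operator $D-z$ has norm at most $2Z$ with respect to the maximum norm.

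Fix $y\in J$ and put $k=|J|-1$. Apply $\prod_{z\in J\setminus\{y\}}(D-z)$ to both sides of (1), written for $h$, and evaluate at $i=Z$. This gives
$$|h(y)|\binom Zy\prod_{z\in J\setminus\{y\}}|y-z|\le n^2(2Z)^k.$$
The product is at least $\prod_{j=1}^k\lceil j/2\rceil\ge k!/2^k$. Hence $|h(y)|\binom Zy\le n^2(4Z)^k/k!$, which proves the second claim.

Suppose $L\le y\le Z-L$, and put $\rho=Z/L\ge2$. As $|h(y)|\ge1$,
$$\rho^{16s}\le\binom ZL\le\binom Zy\le n^2\frac{(4Z)^s}{s!}\le n^2(64e\rho)^s\le n^2\rho^{9s}.$$
This contradicts $\rho^{7s}\ge n^7$. ∎

If $g\in\mathcal P_n$, then $n!\,g\in\mathbb Z[x]$. Therefore
$$g(y+r)\equiv g(y)\pmod r\qquad\text{for every prime }r>n. \tag{3}$$
We now describe the sets of arguments on which the learner succeeds.

**DEFINITION 7.** A prefix of order $Z$ is *silent* for $S$ if $r\mid h(y)$ whenever $y\in[0,Z]$, $r\in(n,4n]$ is prime and $y+r\in S$. The set $S$ is *$n$-good* if at least one of the following conditions holds.

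- (G1) $|S|>n$.
- (G2) $\alpha(S)\le1/(9n^2)$.
- (G3) $n\ge3$, and there is $Y\in[0,n]$ such that
  - (a) the support of every silent prefix of order $Z\le Y$ avoids $[L,Z-L]$;
  - (b) the support of every silent prefix of order $Y$ avoids $[0,Y/2)$;
  - (c) $\beta_m(S)\le1/(9n^2)$ for all $m\in[Y/2,n]$.

Supersets of $n$-good sets are $n$-good. For $Y=0$, conditions (a) and (b) are vacuous.

Let $S_t$ be the set of arguments in a sample whose length is Poisson distributed with mean $t$. The events $x\in S_t$ are independent and have probabilities $1-e^{-\lambda(x)}\ge\frac12\min\{1,\lambda(x)\}$, where $\lambda(x)=tp(x)$.

**LEMMA 8.** *There is a learner $\mathcal A$ with polynomial update time that outputs the target $g\in\mathcal P_n$ whenever the set of arguments seen is $n$-good. If $t\ge1$ and $S_t$ is $n$-good with probability at least $3/4$, then $\Pr(T>j\lceil2t\rceil)\le(3/4)^j$ for all $j$, and $U_f(n)\le12t$.*

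*Proof.* We first suppose that $n$ is known and give a procedure for each condition. Under (G1), interpolate.

Under (G2), determine $a_n,a_{n-1},\dots,a_0$ in this order. In each step, use linear programming [9] to find real values in $[-n,n]$ for the undetermined coefficients that fit all the data. Round the highest of them to the nearest integer, and fix it. By Lemma 5, applied to the difference from $g$, the error before rounding is at most $4/9$. So each step is correct.

Under (G3), with $Y$ given, perform rounds $Z=0,\dots,Y$. In round $Z$, compute a vector $b\in\mathbb Z^{Z+1}$ of least Euclidean norm whose polynomial $g_b=\sum_ib_i\binom xi$ satisfies two requirements:

- $g_b(y)\equiv g(y+r)\pmod r$ for all $y\le Z$ and all primes $r\in(n,4n]$ with $y+r\in S$;
- $g_b$ agrees on $[L,Z-1-L]$ with the polynomial of the preceding round.

We claim that $g_b$ agrees with $g$ on $[L,Z-L]$. By induction and (3), the true vector $a=(a_0,\dots,a_Z)$ is feasible. Hence the entries of $a-b$ are bounded by $n+n\sqrt{n+1}\le n^2$. So $a-b$ is a silent prefix, and (a) proves the claim.

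After round $Y$, condition (b) and (1) give $b_i=a_i$ for all $i<Y/2$. The remaining coefficients are found in increasing order by linear programming and rounding. This is correct by (c) and Lemma 5.

Each round takes polynomial time. At most $2L+1$ of the values $g_b(0),\dots,g_b(Z)$ are free, and by the Chinese Remainder Theorem each ranges over a residue class. Extending the preceding solution by one value shows that a feasible vector exists and that bit lengths grow by $O(n)$ per round. By (1), the feasible vectors form a translate of a lattice of rank at most $2L+1=O(\log n)$. Micciancio and Voulgaris [10] solve the closest vector problem in rank $k$ deterministically in time $2^{O(k)}$ times a polynomial in the input length.

The learner $\mathcal A$ tries all parameters.

```
Let S be the set of arguments seen so far.
For ν = 1, 2, ..., max S:
    Run the three procedures with ν in place of n,
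        the third one (if ν ≥ 3) for each Y = 0, ..., ν.
    Discard every run that fails.
    If some result is integer-valued, has size at most ν
        and fits all data, output it and stop.
If nothing was found, output 0.
```

If $S$ is $n$-good, then one procedure recovers every member of $\mathcal P_n$ from its values on $S$. So only $g$ fits the data within $\mathcal P_n$. Also $\max S\ge n$, since $S$ distinguishes $\binom xn$ from $0$. Thus the loop stops at some $\nu\le n$ and outputs $g$.

For arbitrary $S$, the loop ends by $\nu=18n^3$, because $\max S\ge18n^3$ implies (G2). The update time is therefore polynomial.

Finally, a Poisson variable of mean $t$ exceeds $2t$ with probability at most $1/2$. Hence each block of $\lceil2t\rceil$ examples has an $n$-good argument set with probability at least $1/4$, independently of the other blocks. Both bounds follow. (This restart argument is as in Rossmanith and Zeugmann [13].) ∎

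*Proof of Theorem 3.* We begin with Assertion (1). Lemma 4 with $m=n$ gives $c/f(n)$. Now take $m=\lceil(1-\varepsilon)n\rceil\ge n/2$, so that $k\ge\varepsilon n$. The minimum in Lemma 4 is then at most
$$\min\{2+\log m,\ \log(2/\varepsilon)+\log(x/m)\}\le C\log(2/\varepsilon)\,\omega_m(x),$$
and (2) gives the second bound.

We turn to Assertion (2). After $j$ distinct arguments have appeared, the next one is new with probability at least $f(j)$. So (G1) gives $U_f(n)\le(n+1)/f(n)$, which suffices for bounded $n$.

Let $K$ be a large absolute constant, let $n$ be large in terms of $K$, and put $t=K/\bar f(N)$ and $W=N-n$. The constants $c_i$ below do not depend on $K$. Define the non-increasing function
$$\pi(x)=\tfrac12\min\{\lambda(x),n^{-1/2}\},$$
and write $\pi(X)=\sum_{x\in X}\pi(x)$. By discarding elements of $S_t$ at random, we obtain a subset $S$ that contains each $x$ independently with probability $\pi(x)$. By Lemma 8, it suffices to show that $S$ is $n$-good with probability at least $3/4$.

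Put $\mu=\pi([n+W/2,4n))$, and put $v(x)=\min\{1,\log(x/2n)/\log n\}$ for $x\ge4n$. We claim that
$$\sum_{x\ge4n}\pi(x)v(x)\ge\frac K{12}\qquad\text{or}\qquad\mu\ge\frac K8\log n. \tag{4}$$
If $\lambda(N)>n^{-1/2}$, then $\mu\ge Wn^{-1/2}/4$, and the second inequality holds. Otherwise $\pi=\lambda/2$ from $N$ on, and (2) gives $\sum_{x\ge N}\pi(x)\omega_N(x)\ge\frac K2\log n$. We have $\omega_N(x)\le2$ for $x<4n$, and $\omega_N(x)\le3v(x)\log n$ for $x\ge4n$. This proves (4).

In the first case of (4), Proposition 1 gives $\sum_{x\in S,\,x\ge4n}v(x)\ge3$ with probability at least $3/4$. Then $\alpha(S)\le n^{-3}$, so (G2) holds.

Assume from now on the second case. Let $M$ be least with $\pi([n+W/2,n+M])\ge\mu/3$. Then
$$W/2\le M<3n,\qquad\pi((n,n+M])\ge\mu/3,\qquad\pi((n+M,4n))\ge\mu/3.$$
We verify (G3) for $Y=\lfloor M/4\rfloor$ in four steps.

*Step 1: condition (c).* Let $Y/2\le m\le n$. The interval $[m,3m/2]$ has at least $M/20$ elements and starts before $(n,n+M]$ does. By monotonicity, $\pi([m,3m/2])\ge\mu/60$. By Proposition 1, this interval contains at least $3\log n$ elements of $S$, except with probability $n^{-2}$. So (c) fails with probability at most $1/n$.

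*Step 2: arguments that give congruences.* For $J\subseteq[0,Y]$ let
$$X_J=\{x\in(n+Y,4n]:\ x-y\text{ is prime for some }y\in J\}.$$
Let $\mathcal J$ be the family of $s$-element sets $J\subseteq[0,Y]$ that avoid $[L,\max J-L]$. It has at most $n2^{2L}\le n^{34}$ members. We show that
$$\pi(X_{\{y\}})\ge c_1\mu/\log n\quad(y\in[0,Y]),\qquad\pi(X_J)\ge c_1\mu\quad(J\in\mathcal J). \tag{5}$$

Put $H=\lceil n^{0.526}\rceil$, so that $Y+H\le M$. Divide $(n+Y,\infty)$ into consecutive blocks of length $H$. Suppose a set $X$ has at least $\delta H$ elements in every block $I\subseteq(n+Y,4n]$. By monotonicity, $\pi(X\cap I)$ is at least $\delta$ times the mass of the block following $I$. These following blocks cover $(n+M,4n)$. Hence $\pi(X)\ge\delta\mu/3$.

By Proposition 2(1), the set $X_{\{y\}}$ has at least $c_2H/\log n$ elements in each such block $I$. This proves the first part of (5).

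For $J\in\mathcal J$, choose $J'\subseteq J$ with at least $s/2$ elements, all in one interval of length $L$. Let $R(x)$ be the number of $y\in J'$ for which $x-y$ is prime. Proposition 2 gives
$$\sum_{x\in I}R(x)\ge\frac{c_2H}2,\qquad\sum_{x\in I}R(x)(R(x)-1)\le2s\sum_{d\le L}C\frac d{\varphi(d)}\frac H{\log^2H}\le c_3H.$$
By the Cauchy–Schwarz inequality, $R$ is positive at no fewer than $(\sum R)^2/(\sum R+c_3H)\ge c_4H$ points of $I$. This proves the second part of (5).

For large $K$, Proposition 1 and a union bound now show that, with probability at least $0.9$,
$$|S\cap X_J|\ge15s\ \text{ for all }J\in\mathcal J,\qquad|S\cap X_{\{y\}}|\ge3\ \text{ for }y=0,1,2,3. \tag{6}$$

*Step 3: condition (a).* Call a prefix of order $Z\le Y$ *critical* if its support $J$ has exactly $s$ elements and $\max J=Z$. By Lemma 6, $J\in\mathcal J$.

A critical prefix is determined by $J$ and $(a_y)_{y\in J}$. Indeed, for $y\notin J$, the equation $h(y)=0$ determines $a_y$ from the earlier coefficients. So there are at most $n^{34}(2n^2+1)^s\le n^{4s}$ critical prefixes.

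For each of them put
$$B_h=\{y+r:\ y\in J,\ r>n\text{ prime},\ r\mid h(y)\}.$$
For $y\in J$, Lemma 6 gives $0<|h(y)|\le n^{2s}$. Hence $|B_h|\le2s^2$ and $\pi(B_h)\le s^2n^{-1/2}\le n^{-1/3}$. By Proposition 1, $\Pr(|S\cap B_h|\ge15s)\le n^{-5s}$. So, except with probability $n^{-s}$,
$$|S\cap B_h|<15s\quad\text{for every critical prefix.} \tag{7}$$

Assume (6) and (7). A silent critical prefix would satisfy $S\cap X_J\subseteq B_h$, so none exists. If a silent prefix of order at most $Y$ had $s$ or more points in its support, then truncating it at the $s$-th point would give a silent critical prefix. Thus its support has fewer than $s$ points, and Lemma 6 gives (a).

*Step 4: condition (b).* Continue to assume (6) and (7). Suppose the support of a silent prefix of order $Y$ meets $[0,Y-L]$, and let $d$ be its largest element there. By (a), $d<L$. By (1), the function $i\mapsto(-1)^ia_i$ is given on $[0,Y-L]$ by a polynomial of degree $d$ with leading coefficient $\pm h(d)/d!$.

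Take the $d$-th difference of this function at $0$, with step $u=\lfloor(Y-L)/L\rfloor$. We get
$$|h(d)|\,u^d\le2^dn^2.$$
Since $Y\ge W/8-1$, we have $u>2\sqrt n$. Therefore $d\le3$ and $0<|h(d)|\le8n^2<n^3$. But by (6), three distinct primes larger than $n$ divide $h(d)$. This contradiction proves (b), as $Y-L\ge Y/2$.

The total failure probability is at most $1/n+0.1+n^{-s}<1/4$. ∎

We next determine the exact order for regular tails. The *local decay exponent* of $f$ is
$$\kappa(x)=xp(x)/f(x).$$
When $\kappa(n)$ is large, arguments cluster just above $n$, and each of them contributes a small factor to $\beta_m$ for $m$ near $n$.

**LEMMA 9.** *Let $K$ be a large absolute constant, and let $n$ be large in terms of $K$. Put $\theta=\min\{\kappa(n),n^{0.4}\}$ and $u=\lceil n/\sqrt\theta\rceil$. Suppose that*
$$\theta\ge2^{12},\qquad f(n+u)\le f(n)/2,\qquad t\ge\frac{K\log n}{f(n)\log\theta}.$$
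*Then, with probability at least $0.9$, we have $\beta_m(S_t)\le n^{-3}$ for all $m\in[2u,n]$.*

*Proof.* We may assume equality in the condition on $t$. Note that $n^{0.8}\le u\le2n/\sqrt\theta\le n/32$.

Let $2u\le m\le n-u$. On $[m,m+u]\subseteq[m,3m/2]$ we have $\lambda(x)\ge\lambda(n)\ge tf(n)\theta/n$. So the expected number of elements of $S_t$ in this interval is at least
$$\tfrac12\min\{u,\ tf(n)\sqrt\theta\}\ge\tfrac K2\log n.$$
Proposition 1 settles all these $m$, except with probability $1/n$.

For the remaining $m$, put $k=\lceil12\log n/\log\theta\rceil\le u$. If $\lambda(n)\le10$, then $1-e^{-\lambda(x)}\ge\lambda(x)/11$ for $x\ge n$. The expected size of $S_t\cap[n,n+u]$ is then at least $tf(n)/22\ge100k$. So this size is at least $k$ with probability at least $0.99$.

If $\lambda(n)>10$, then $\theta=n^{0.4}$, since otherwise $\lambda(n)\le Kn^{-0.6}\log n$. Thus $k=30$, and $(n-k,n]\subseteq S_t$ with probability at least $1-30e^{-10}>0.99$.

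In either event, each $m\in(n-u,n]$ belongs to $S_t$ or has $k$ elements of $S_t$ in $[m,n+u]$. Each of these contributes to $\beta_m$ a factor at most $4u/n\le8/\sqrt\theta\le\theta^{-1/4}$. Hence $\beta_m(S_t)\le\theta^{-k/4}\le n^{-3}$. ∎

**THEOREM 10.** *Let $f\in\mathcal D$. The following holds as $n\to\infty$, with constants depending on $f$.*

(1) *If $f(2x)\ge\gamma f(x)$ for some $\gamma>0$ and all $x$, then $C_f(n)$ and $U_f(n)$ are both $\Theta(1/\bar f(n))$.*

(2) *If $\kappa(x)\to\infty$, and $\kappa(x)\le A\kappa(y)$ for some $A$ and all $1\le x\le y$, then $C_f(n)$ and $U_f(n)$ are both*
$$\Theta\Big(\frac{\log n}{f(n)\log\kappa(n)}\Big).$$

*One of the two cases applies whenever $\kappa$ is eventually monotone.*

*Proof.* Under the hypothesis of (1), we have $\bar f(2x)\ge\frac\gamma2\bar f(x)$. So Assertion (1) follows from Theorem 3 with $\varepsilon=1/2$.

For Assertion (2), we use $f(x+1)/f(x)=1-\kappa(x)/x$. Choose $x_0$ with $\kappa(x)\ge2$ for $x\ge x_0$. Then $f(2x)\le f(x)/2$ for $x\ge x_0$.

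For the lower bound, apply Lemma 4 with $k=\lceil n/(4A\kappa(n))\rceil$. For $m\le x<n$ we have $\kappa(x)/x\le2A\kappa(n)/n$, and therefore $f(m)\le2f(n)$. The denominator in Lemma 4 is at most
$$f(m)\log(8A\kappa(n))+\sum_{j\ge0}f(2^jn)=O(f(n)\log\kappa(n)).$$

For the upper bound, take $\theta$ and $u$ as in Lemma 9, and put $t=K\log n/(f(n)\log\theta)$. Since $\kappa(n)\le n$, we have $\log\theta\ge0.4\log\kappa(n)$. The lemma applies for large $n$, because
$$\frac{f(n+u)}{f(n)}\le\exp\Big(-\frac{u\kappa(n)}{2An}\Big)\le\exp\Big(-\frac{\sqrt\theta}{2A}\Big)\le\frac12.$$

It remains to treat $m<2u$. For $x_0\le x\le n$ we have $f(x)\ge nf(n)/(2x)$, and hence $\lambda(x)\ge tf(n)\,n/x^2$. By monotonicity, $\lambda\ge n^{1/3}$ on $[0,n^{1/3}]$. So $S_t$ contains this whole interval with probability $1-o(1)$. For $n^{1/3}<m<2u$, the expected size of $S_t\cap[m,3m/2]$ is at least
$$\min\Big\{\frac m4,\ \frac{tf(n)\,n}{12m}\Big\}\ge\min\Big\{\frac m4,\ \frac{tf(n)\sqrt\theta}{48}\Big\}\ge\frac K{48}\log n.$$
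Proposition 1 settles these $m$ with probability $1-o(1)$. Thus (G3) holds with $Y=0$ with probability at least $3/4$, and Lemma 8 applies.

Finally, let $\kappa$ be eventually monotone. If it is unbounded, then (2) applies. If $\kappa\le A$, then $f(2x)/f(x)\ge(1-A/x)^x\ge4^{-A}$ for $x\ge2A$, and (1) applies. ∎

**EXAMPLE 11.** The table compares Theorem 10 with the bounds of [14]. Constant factors are omitted.

| $f(x)$ | lower bound in [14] | upper bound in [14] | exact order |
|---|---|---|---|
| $(x+1)^{-\sigma}$, $\sigma>0$ | $n^\sigma$ | $n^{2\sigma}$ | $n^\sigma\log n$ |
| $2^{-\log^2(x+1)}$ | $2^{\log^2n}$ | $2^{(4+o(1))\log^2n}$ | $2^{\log^2n}\log n/\log\log n$ |
| $2^{-x^\sigma}$, $0<\sigma\le1$ | $2^{n^\sigma}$ | $2^{(5n^2)^\sigma}$ | $2^{n^\sigma}$ |

In the three rows, $\kappa(x)$ has order $1$, $\log x$ and $x^\sigma$, respectively.

The first row shows that a factor $\log n$ above $1/f(n)$ can be necessary. For every distribution, this factor is sufficient for almost all sizes.

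**THEOREM 12.** *For every $f\in\mathcal D$ and $R\ge2$, all but $CR^{0.53}\log R$ sizes $n\le R$ satisfy*
$$\frac c{f(n)}\le C_f(n)\le U_f(n)\le\frac{C\log(2n)}{f(n)}.$$

*Proof.* By summing over dyadic ranges, it suffices to bound the exceptions to the upper bound in $[R,2R)$ for large integers $R$. Put $W=\lceil(2R)^{0.53}\rceil$. If $f(n+W)\ge f(n)/2$, then Theorem 3 gives the bound. Otherwise call $n$ *steep*. A steep $n$ satisfies $f(n)\le2Wp(n)$, and so $\kappa(n)\ge n^{0.4}$.

Let $n$ be steep with $f(n)\le p(R)$, and put $t=K\log n/f(n)$. Lemma 9 applies with $u=\lceil n^{0.8}\rceil\ge W$. Moreover, $\lambda\ge K\log n$ on $[0,R]\supseteq[0,2u]$, so $S_t$ contains $[0,2u]$ with probability at least $0.99$. Hence (G3) holds with $Y=0$ with probability at least $3/4$, and Lemma 8 gives the bound.

It remains to count the steep $n$ with $f(n)>p(R)$. Cover them greedily by disjoint intervals $[n_i,n_i+W)$, where $n_1<\dots<n_j$ are such sizes. Then
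$$p(R)<f(n_j)\le2^{1-j}f(n_1)\le2^{2-j}Wp(R).$$
So $j\le2+\log W$, and there are at most $W(2+\log W)$ exceptions. ∎

## 3 Learning from Random Remainders

In the second model of [14], the target is a polynomial $g\in\mathbb F_q[x]$, and an example is a pair $(a,\ g\bmod a)$. The non-zero modulus $a$ has degree at least $m$ with probability $f(m)$. Given its degree, it is uniformly distributed. Let $C_{f,q}(n)$ be the optimal example complexity for targets of degree at most $n$.

Theorem 9 of [14] places this quantity between $1/f(\log_qn-2\log_q\log_qn)$ and $1/f(n+1)$. Here too the answer is given by an average of $f$. For $n\ge1$ put
$$\tilde f_n(M)=\frac1n\sum_{m=M}^{M+n-1}f(m).$$
Let $M_-$ and $M_+$ be the least positive integers with $q^{M_-}>n/4$ and $q^{M_+}\ge2n$. Then $M_-\le M_+\le M_-+3$.

**THEOREM 13.** *For all $f$, $q$ and $n\ge1$,*
$$\frac1{4\tilde f_n(M_-)}\le C_{f,q}(n)\le\frac6{\tilde f_n(M_+)}.$$
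*The upper bound is attained by one learner with polynomial update time. If $f(m+1)\ge\gamma f(m)$ for all $m$, then the two bounds differ by a factor of at most $24\gamma^{-3}$.*

*Proof.* Let $\Lambda_t$ be the least common multiple of the first $t$ moduli, and let $\tau$ be the first $t$ with $\deg(\Lambda_t)>n$. The data determine $g\bmod\Lambda_t$, which can be computed by the Euclidean algorithm. The learner that outputs this remainder has $T\le\tau$.

Conversely, for $t<\tau$ at least $q$ polynomials of degree at most $n$ fit the data. For a uniformly random target, every learner therefore has $\Pr(T>t)\ge\frac12\Pr(\tau>t)$. Hence
$$E[\tau]/2\le C_{f,q}(n)\le E[\tau].$$

We decompose into prime powers, as is usual for random least common multiples (cf. [3]). Give each power $Q=P^e$, with $e\ge1$ and $P$ monic irreducible, the weight $\deg(P)$. The degree of a non-zero polynomial is the total weight of the prime powers dividing it. The prime powers of degree $m$ have total weight $q^m$ (cf. [12, Chapter 2]). Each of them divides a uniformly random polynomial of degree $d\ge m$ with probability $q^{-m}$. We also have
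$$E\big[\min\{n,(\deg(a)-M+1)^+\}\big]=n\tilde f_n(M), \tag{8}$$
where $z^+=\max\{z,0\}$.

For the lower bound, let $G(a)$ be the total weight of the prime powers of degree at least $M_-$ that divide $a$. Given $\deg(a)=d$, its mean is $(d-M_-+1)^+$. By concavity and (8), $E[\min\{n,G(a)\}]\le n\tilde f_n(M_-)$. The prime powers of degree below $M_-$ have total weight at most $n/2$. So the moduli $a_1,a_2,\dots$ satisfy $\sum_{i\le\tau}\min\{n,G(a_i)\}\ge n/2$. Wald's identity gives $E[\tau]\ge1/(2\tilde f_n(M_-))$.

For the upper bound, put $G_i=\deg(\Lambda_i)-\deg(\Lambda_{i-1})$. Condition on a history with $\tau\ge i$, and on $\deg(a_i)=d$. The prime powers dividing $\Lambda_{i-1}$ have total weight at most $n$. So the conditional mean of $G_i$ is at least
$$\sum_{m=M_+}^d\frac{q^m-n}{q^m}\ge\tfrac12(d-M_++1)^+.$$
If $d\le2n$, then $G_i\le2n$. If $d>2n$, then $G_i\ge d-n>n$. In both cases, $\min\{G_i,2n\}$ has conditional mean at least $\frac12\min\{n,(d-M_++1)^+\}$. Using (8), we obtain
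$$3n\ \ge\ E\Big[\sum_{i\le\tau}\min\{G_i,2n\}\Big]\ \ge\ \frac n2\,\tilde f_n(M_+)\,E[\tau].\qquad∎$$

**EXAMPLE 14.** For $f(m)=q^{-m}$, Theorems 10 and 11 of [14] give the bounds $q^{-4}n^2/\log n$ and $q^7n^2$. Theorem 13 gives
$$n^2/32\le C_{f,q}(n)\le12qn^2.$$
For $f(m)=(m+1)^{-\sigma}$ and fixed $q$, the earlier bounds have orders $(\log n)^\sigma$ and $n^\sigma$. The exact order is $n^\sigma$ for $0<\sigma<1$, it is $n/\log n$ for $\sigma=1$, and it is $n(\log n)^{\sigma-1}$ for $\sigma>1$.

## 4 Conclusions

A learner for integer-valued polynomials of size $n$ need not wait for an argument of order $n^2$. For every non-increasing distribution, it converges on average within the time needed to draw $O(\log n)$ arguments beyond $n+n^{0.53}$. One learner with polynomial update time is optimal up to a constant factor for all distributions with an eventually monotone decay exponent. For remainder sequences, the optimal order is now known whenever consecutive values of $f$ have bounded ratio.

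We have not determined the exact order at every size for irregular distributions. The two bounds of Theorem 3 evaluate $\bar f$ at slightly different points, and they can be far apart where $f$ drops abruptly. In particular, it remains open whether the exceptional sizes in Theorem 12 can be removed. In our proof they arise from the need for primes shortly after $n$.

## References

[1] R.C. Baker, G. Harman and J. Pintz. The difference between consecutive primes, II. *Proc. London Math. Soc.* 83:532–562, 2001.

[2] P. Borwein, T. Erdélyi and G. Kós. Littlewood-type problems on [0,1]. *Proc. London Math. Soc.* 79:22–46, 1999.

[3] J. Cilleruelo, J. Rué, P. Šarka and A. Zumalacárregui. The least common multiple of random sets of positive integers. arXiv:1112.3013.

[4] G. Cohen, A. Shpilka and A. Tal. On the degree of univariate polynomials over the integers. *Combinatorica* 37:419–464, 2017.

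[5] D.P. Dubhashi and A. Panconesi. *Concentration of Measure for the Analysis of Randomized Algorithms.* Cambridge University Press, 2009.

[6] T. Erdélyi. The number of real zeros of polynomials with constrained coefficients. arXiv:2409.09553, 2024.

[7] J. von zur Gathen and J.R. Roche. Polynomials with two values. *Combinatorica* 17:345–362, 1997.

[8] E.M. Gold. Language identification in the limit. *Information and Control* 10:447–474, 1967.

[9] L.G. Khachiyan. A polynomial algorithm in linear programming. *Soviet Mathematics Doklady* 20:191–194, 1979.

[10] D. Micciancio and P. Voulgaris. A deterministic single exponential time algorithm for most lattice problems based on Voronoi cell computations. *SIAM J. Comput.* 42:1364–1391, 2013.

[11] H.L. Montgomery and R.C. Vaughan. *Multiplicative Number Theory I: Classical Theory.* Cambridge University Press, 2007.

[12] M. Rosen. *Number Theory in Function Fields.* Springer-Verlag, 2002.

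[13] P. Rossmanith and T. Zeugmann. Learning k-variable pattern languages efficiently stochastically finite on average from positive data. *in* "Proc. 4th International Colloquium on Grammatical Inference," Lecture Notes in Artificial Intelligence 1433, pp. 13–24, Springer-Verlag, 1998.

[14] F. Stephan and T. Zeugmann. Average-case complexity of learning polynomials. *in* "Proc. 13th Annual Conference on Computational Learning Theory," pp. 59–68, Morgan Kaufmann, 2000.

[15] X. Sun and C. Wang. Degree lower bounds for symmetric Boolean functions: breaking the prime-gap barrier. arXiv:2611.26446, 2026.
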